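# SHARP ERROR BOUNDS FOR THE SINGULAR VECTOR RAYLEIGH QUOTIENT METHOD AT NONDEFECTIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular vector Rayleigh quotient method of O'Leary and Stewart improves an approximate eigenvalue $\tau$ of $A$ by using the singular vectors that belong to the smallest singular value of $A-\tau I$. Their convergence theorem requires a simple eigenvalue. We treat a nondefective eigenvalue of any multiplicity, with condition number $\kappa$ and separation $s$. For exact singular vectors we determine the worst-case error of a step taken within distance $s/2$ of the eigenvalue. The iteration converges quadratically in the open disk of radius $\kappa s\sin(\frac13\arcsin\frac1\kappa)$, which exceeds $s/3$ however large $\kappa$ is. Over the class of nondefective eigenvalues this radius is optimal for every $\kappa$ and $s$. For sufficiently accurate approximate vectors we give a bound whose three leading coefficients are optimal. At a defective eigenvalue of index $m$, the exact iteration converges locally, with ratio $1-1/m$ unless it terminates.

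**Key words.** Rayleigh quotient, smallest singular value, radius of convergence, multiple eigenvalue.

**AMS subject classifications.** 15A18, 65F15, 65H17.

## 1. Introduction

Let $\lambda$ be an eigenvalue of a complex matrix $A$ of order $n$, and let $\tau$ approximate it. Write $\sigma$ for the smallest singular value of $A-\tau I$. Adapting the terminology of O'Leary and Stewart [6], we call unit vectors $v,w$ an *inferior pair* if

$$(A-\tau I)v=\sigma w,\qquad w^{\mathrm H}(A-\tau I)=\sigma v^{\mathrm H}.$$

Their singular vector Rayleigh quotient (SVRQ) method repeats the following step.

$$\begin{array}{ll}1.&\text{Compute an approximation }\tilde v,\tilde w\text{ to an inferior pair of }A-\tau I.\\ 2.&\text{Replace }\tau\text{ by }\hat\tau=\tilde w^{\mathrm H}A\tilde v/\tilde w^{\mathrm H}\tilde v.\end{array}\tag{1.1}$$

The step is *exact* if $\tilde v,\tilde w$ is itself an inferior pair. When $\sigma$ is multiple, any such pair is allowed.

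Put $\epsilon=|\tau-\lambda|$ and $\hat\epsilon=|\hat\tau-\lambda|$. The main result of [6], Theorem 3.1, concerns a simple eigenvalue with condition number $\kappa$. It asserts that for small $\epsilon$

$$\hat\epsilon\le \frac{2\kappa^2\|A\|\,\big[(\epsilon/\mu_0)^2+(\epsilon/\mu_0)(\eta_v+\eta_w)+\eta_v\eta_w\big]}{\sqrt{1-(\epsilon/\mu_0)^2}-\kappa(2\epsilon/\mu_0+\eta_v+\eta_w)}.\tag{1.2}$$

Here $\eta_v,\eta_w$ are the norms of the errors in the two vectors, and $\mu_0>0$ bounds the second smallest singular value of $A-\tau I$ from below near $\lambda$. Even for exact steps, (1.2) promises no progress unless $\epsilon<\mu_0^2/(2\kappa^2\|A\|)$. At a nondefective multiple eigenvalue no such $\mu_0$ exists, and it is suggested in [6, §4] that the two vectors might then be orthogonal.

Koutis [4], reporting on joint work with Gallopoulos, derived the same iteration independently as a descent method for $\sigma$. He noted that one step suffices for a normal matrix, and he observed much better behavior than (1.2) explains. Local convergence theorems are also available for related methods. Schwetlick and Lösche [8] treat a generalized Rayleigh quotient iteration for simple eigenvalues, and Chen and Dai [1] a Newton method based on the smallest singular value. Szyld and Xue [12] show that inverse iteration and its relatives converge at least quadratically at semisimple eigenvalues, and in general linearly at defective ones. For (1.1) itself we know of no sharper bound than (1.2).

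Our purpose is to find the true size of the error. Let $\lambda$ be nondefective, of any multiplicity, and let $s$ be its separation from the rest of $A$, defined in §2. For $0<\epsilon<s/2$ we will show that an exact step is always defined and satisfies

$$\hat\epsilon\le\frac{\epsilon^2-\sigma^2}{s-2\epsilon}.\tag{1.3}$$

Neither $\kappa$ nor $\|A\|$ appears, and equality is attained at simple eigenvalues. It will follow that the exact iteration converges quadratically whenever the initial error is less than

$$R=\kappa s\,\sin\Big(\frac13\arcsin\frac1\kappa\Big),\qquad \frac s3<R\le\frac s2.\tag{1.4}$$

For every $\kappa>1$ there is a matrix of order four, with a double eigenvalue, for which the iteration cycles at distance exactly $R$. Thus, once $s$ is given, the condition of the eigenvalue affects the worst-case radius by less than a factor of $3/2$.

In §2 we set up a triangular decomposition and bound the error of a generalized Rayleigh quotient by residuals. Section 3 contains the bounds for exact and inexact steps, the convergence theorem, and the extremal matrices. In §4 we compare the results with (1.2) and state their limits. Defective eigenvalues need a different argument, which is given in an appendix. All norms are 2-norms, and an iteration that lands on $\lambda$ is understood to stay there.

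## 2. Residual bounds for generalized Rayleigh quotients

Until the appendix, $\lambda$ is nondefective and $A\ne\lambda I$. Let $(X\;\,Y)$ be a unitary matrix such that the columns of $X$ span the eigenspace of $\lambda$, and put $L=Y^{\mathrm H}AY$. Since $\lambda$ is nondefective, it is not an eigenvalue of $L$. We use three parameters:

- $s=\operatorname{sep}(\lambda,L)=\|(L-\lambda I)^{-1}\|^{-1}$;
- $\kappa$, the norm of the spectral projector of $\lambda$, which for a simple eigenvalue is the condition number in (1.2);
- $\mu$, the smallest nonzero singular value of $A-\lambda I$.

We abbreviate $\zeta=\sqrt{\kappa^2-1}$. The following decomposition is standard (cf. [11, Chap. V]).

**THEOREM 2.1.** *There is a matrix $Z$ with $\|Z\|=\zeta$ such that*

$$(X\;\,Y)^{\mathrm H}(A-\lambda I)(X\;\,Y)=\begin{pmatrix}0&Z(L-\lambda I)\\0&L-\lambda I\end{pmatrix}.\tag{2.1}$$

*Furthermore,*

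$$s\le\mu\le\kappa s\le\|A-\lambda I\|.\tag{2.2}$$

*Proof.* Take $Z=X^{\mathrm H}AY(L-\lambda I)^{-1}$. The matrix $P=X(X^{\mathrm H}-ZY^{\mathrm H})$ is a projector onto the eigenspace, and $P(A-\lambda I)=0$. It is therefore the spectral projector, so that $\kappa^2=1+\|Z\|^2$.

The numbers $\mu$ and $\|A-\lambda I\|$ are the extreme singular values of $\binom ZI(L-\lambda I)$. The first factor has norm $\kappa$ and no singular value below one. This gives (2.2). $\square$

From now on $e=\tau-\lambda$ and $B=A-\tau I$. Suppose that $0<\epsilon<s$. By (2.1), $B$ is nonsingular and $Y^{\mathrm H}B=(L-\tau I)Y^{\mathrm H}$. Since $\|(L-\tau I)^{-1}\|\le1/(s-\epsilon)$, we have

$$BX=-eX,\qquad \|Y^{\mathrm H}x\|\le\frac{\|Y^{\mathrm H}Bx\|}{s-\epsilon}\quad\text{for all }x.\tag{2.3}$$

In particular $0<\sigma\le\epsilon$.

The usual way to bound a generalized Rayleigh quotient is to estimate its numerator and denominator separately, and the denominator then contributes a factor $\kappa$. We avoid this factor by comparing the new error $\hat\tau-\lambda$ with the correction $\hat\tau-\tau$. Their ratio is the number $q$ in the next theorem.

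**THEOREM 2.2.** *Let $0<\epsilon<s$, let $\tilde v,\tilde w$ be unit vectors with $\beta=\tilde w^{\mathrm H}B\tilde v\ne0$, and put*

$$q=\tilde w^{\mathrm H}(A-\lambda I)\tilde v/\beta.$$

*If $|q|<1$, then $\tilde w^{\mathrm H}\tilde v\neq0$ and*

$$\hat\tau-\lambda=-\frac{eq}{1-q}.\tag{2.4}$$

*Suppose in particular that $\tilde w=B\tilde v/\|B\tilde v\|$ and that $\rho=\|B^{\mathrm H}\tilde w\|$ satisfies $2\epsilon+\rho<s$. Then $|q|<1$, and*

$$\hat\epsilon\le\frac{\epsilon(\epsilon+\rho)}{s-2\epsilon-\rho},\qquad \|B\tilde v\|\le\frac{\epsilon}{1-\rho/(s-\epsilon)}.\tag{2.5}$$

*Proof.* Since $A-\lambda I=B+eI$, we have $e\,\tilde w^{\mathrm H}\tilde v=-\beta(1-q)$. Inserting this in $\hat\tau-\lambda=\beta q/\tilde w^{\mathrm H}\tilde v$ gives (2.4).

In the particular case, $\beta=\|B\tilde v\|$, and (2.3) gives $\|Y^{\mathrm H}\tilde v\|\le\beta/(s-\epsilon)$. Because $(A-\lambda I)X=0$,

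$$\beta q=(\tilde w^{\mathrm H}B+e\tilde w^{\mathrm H})YY^{\mathrm H}\tilde v.\tag{2.6}$$

Hence $|q|\le(\rho+\epsilon)/(s-\epsilon)<1$, and (2.4) yields the first bound. The second follows from

$$\beta=\tilde w^{\mathrm H}B(XX^{\mathrm H}+YY^{\mathrm H})\tilde v\le\epsilon+\frac{\rho\beta}{s-\epsilon}.\qquad\square$$

With this choice of $\tilde w$, the number $\hat\tau$ is the harmonic Rayleigh quotient of $\tilde v$ (cf. Morgan [5]).

## 3. Convergence at a nondefective eigenvalue

Let $0<\epsilon<s/2$, and let $v,w$ be any inferior pair of $B$. We will bound in turn the error of an exact step, the singular value $\sigma$, and the effect of errors in the vectors. Together these calculations prove Theorem 3.1.

We start with the exact step. Put

$$a=\|Y^{\mathrm H}v\|,\qquad b=\|Y^{\mathrm H}w\|,\qquad \xi=\sigma/\epsilon\in(0,1].$$

The inequality in (2.3) gives $a\le\sigma b/(s-\epsilon)$. We may therefore write

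$$a=\xi\nu b,\qquad 0\le\nu\le\frac{\epsilon}{s-\epsilon}<1.$$

The equality in (2.3) gives $\sigma v^{\mathrm H}X=w^{\mathrm H}BX=-e\,w^{\mathrm H}X$. Hence $1-b^2=\xi^2(1-a^2)$, that is,

$$b^2=\frac{1-\xi^2}{1-\xi^4\nu^2}.$$

For the pair $v,w$ we have $\beta=\sigma$, and (2.6) becomes

$$q=a^2+\frac e\sigma\,(Y^{\mathrm H}w)^{\mathrm H}(Y^{\mathrm H}v).\tag{3.1}$$

Consequently

$$|q|\le\nu(1+\xi^2\nu)b^2=\frac{\nu(1-\xi^2)}{1-\xi^2\nu}=:q_0,\qquad 1-q_0=\frac{1-\nu}{1-\xi^2\nu}>0.$$

By Theorem 2.2, the quotient $\tau_*=w^{\mathrm H}Av/w^{\mathrm H}v$ exists, and

$$|\tau_*-\lambda|\le\frac{\epsilon q_0}{1-q_0}=\epsilon(1-\xi^2)\frac{\nu}{1-\nu}\le\frac{\epsilon^2-\sigma^2}{s-2\epsilon}.\tag{3.2}$$

This is (1.3).

Next we bound $\sigma$ from below. In the basis $(X\;\,Y)$,

$$B^{-1}=\begin{pmatrix}-e^{-1}I&e^{-1}Z\,[\,I+e(L-\tau I)^{-1}]\\0&(L-\tau I)^{-1}\end{pmatrix}.$$

The matrix in square brackets has norm at most $s/(s-\epsilon)$. The norm of a block matrix does not decrease when each block is replaced by an upper bound on its norm. (This is a familiar device in the study of pseudospectra; see, e.g., [3].) Thus $\|B^{-1}\|\le\|K^{-1}\|$, where

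$$K=\begin{pmatrix}\epsilon&-\zeta s\\0&s-\epsilon\end{pmatrix}.$$

The singular values of $K$ have product $\epsilon(s-\epsilon)$, and their squares add up to $\epsilon^2+(s-\epsilon)^2+\zeta^2s^2$. Their sum is therefore $\kappa s$. It follows that $\sigma\ge\omega$, where

$$\omega=\omega(\epsilon)=\tfrac12\Big(\kappa s-\sqrt{\kappa^2s^2-4\epsilon(s-\epsilon)}\Big),\qquad \omega(\kappa s-\omega)=\epsilon(s-\epsilon).\tag{3.3}$$

Define

$$\Phi(\epsilon)=\frac{\epsilon^2-\omega^2}{s-2\epsilon},\qquad t=\frac{\zeta s}{s-2\epsilon}.\tag{3.4}$$

Then $|\tau_*-\lambda|\le\Phi(\epsilon)$. From (3.3) we get $(\kappa s-2\omega)^2=\zeta^2s^2+(s-2\epsilon)^2$ and

$$\epsilon+\Phi(\epsilon)=\frac{\omega(\kappa s-2\omega)}{s-2\epsilon}=\omega\sqrt{1+t^2}.\tag{3.5}$$

Let $\psi\in[0,\pi/2)$ be given by $\cos\psi=|w^{\mathrm H}v|$. Since $\tau_*-\tau=\sigma/w^{\mathrm H}v$, we have $\sec\psi\le(\epsilon+\Phi(\epsilon))/\omega$. By (3.5),

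$$\tan\psi\le t.\tag{3.6}$$

Finally we allow errors in the vectors. Let the lines through $\tilde v$ and $\tilde w$ make angles $\alpha_v,\alpha_w<\pi/2$ with those through $v$ and $w$. Put $\delta_v=\tan\alpha_v$ and $\delta_w=\tan\alpha_w$, and assume that

$$D:=1-t(\delta_v+\delta_w)-\delta_v\delta_w>0.\tag{3.7}$$

Scaling the vectors does not change $\hat\tau$. We may thus take $\tilde v=v+d$ and $\tilde w=w+f$, with $d\perp v$, $f\perp w$, $\|d\|=\delta_v$, and $\|f\|=\delta_w$. Then $w^{\mathrm H}Bd=f^{\mathrm H}Bv=0$, so that

$$\tilde w^{\mathrm H}(A-\lambda I)\tilde v=(\tau_*-\lambda)w^{\mathrm H}v+e(w^{\mathrm H}d+f^{\mathrm H}v)+f^{\mathrm H}(A-\lambda I)d.$$

Here $|w^{\mathrm H}d|\le\delta_v\sin\psi$ and $|f^{\mathrm H}v|\le\delta_w\sin\psi$. With (3.6) we obtain

$$|\tilde w^{\mathrm H}(A-\lambda I)\tilde v|\le\Big[\Phi(\epsilon)+t\epsilon(\delta_v+\delta_w)+\sqrt{1+t^2}\,\|A-\lambda I\|\delta_v\delta_w\Big]\cos\psi.\tag{3.8}$$

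For the denominator, the addition formula and (3.6) give

$$\cos(\psi+\alpha_v+\alpha_w)\ge D\cos\psi\cos\alpha_v\cos\alpha_w>0.$$

The sum of the three angles lies in $[0,3\pi/2)$, and so it must be less than $\pi/2$. The triangle inequality for angles between complex lines now shows that

$$|\tilde w^{\mathrm H}\tilde v|\ge\frac{\cos(\psi+\alpha_v+\alpha_w)}{\cos\alpha_v\cos\alpha_w}\ge D\cos\psi.$$

Combining this with (3.8) completes the proof of our main bound.

**THEOREM 3.1.** *Let $\lambda$ be a nondefective eigenvalue of $A\neq\lambda I$, of any multiplicity, and let $0<\epsilon<s/2$. Define $\Phi$ and $t$ by (3.3) and (3.4). Every inferior pair $v,w$ of $A-\tau I$ satisfies $|w^{\mathrm H}v|\ge(1+t^2)^{-1/2}$, and an exact step gives*

$$\hat\epsilon\le\frac{\epsilon^2-\sigma^2}{s-2\epsilon}\le\Phi(\epsilon)\le\frac{\epsilon^2}{s-2\epsilon}.\tag{3.9}$$

*If $\delta_v=\tan\angle(\tilde v,v)$ and $\delta_w=\tan\angle(\tilde w,w)$ satisfy (3.7), then the step (1.1) is defined and*

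$$\hat\epsilon\le\frac{\Phi(\epsilon)+t\epsilon(\delta_v+\delta_w)+\sqrt{1+t^2}\,\|A-\lambda I\|\,\delta_v\delta_w}{1-t(\delta_v+\delta_w)-\delta_v\delta_w}.\tag{3.10}$$

To pass from one step to many, write $\tau_k$ for the iterates, $\epsilon_k=|\tau_k-\lambda|$ for their errors, and $\Phi^k$ for the $k$-fold composition of $\Phi$.

**THEOREM 3.2.** *Let $\lambda$ be as in Theorem 3.1, and let $R=\kappa s\sin(\frac13\arcsin\frac1\kappa)$. Then $s/3<R\le s/2$. If $\epsilon_0<R$, the exact iteration never breaks down, and*

$$\epsilon_k\le\Phi^k(\epsilon_0)\le R\,(\epsilon_0/R)^{2^k}\qquad(k\ge0).\tag{3.11}$$

*In particular, this holds if $\epsilon_0<\mu\sin(\frac13\arcsin\frac1\kappa)$.*

*Proof.* If $\kappa=1$, then $R=s/2$, $\omega=\epsilon$, and $\Phi=0$, so (3.11) follows from (3.9).

Let $\kappa>1$. Differentiation of (3.3) gives

$$\omega'=\frac{s-2\epsilon}{\kappa s-2\omega}=(1+t^2)^{-1/2},$$

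which decreases on $[0,s/2)$ from the value $1/\kappa$. Since $\omega(0)=0$, the ratio $\omega/\epsilon$ also decreases from $1/\kappa$. Hence

$$\frac{\Phi(\epsilon)}{\epsilon^2}=\frac{1-(\omega/\epsilon)^2}{s-2\epsilon}$$

increases from $(1-\kappa^{-2})/s$ to infinity. It follows that $\Phi$ is increasing, that it has a unique fixed point $r$ in $(0,s/2)$, and that $\Phi(\epsilon)\le\epsilon^2/r$ on $[0,r]$. Induction with (3.9) proves (3.11) with $r$ in place of $R$.

To identify $r$, note that $\Phi(r)=r$ means $\omega^2=r(3r-s)$, which forces $r>s/3$. Then (3.3) gives $\kappa s\omega=2r^2$. Eliminating $\omega$, we find

$$4r^3=\kappa^2s^2(3r-s).$$

Write $r=\kappa s\sin\phi$, where $0<\phi<\pi/6$. The equation becomes $\sin3\phi=1/\kappa$, and so $r=R$.

The last assertion of the theorem follows from $\mu\le\kappa s$. $\square$

The extremal matrices are

$$A_2=s\begin{pmatrix}0&\zeta\\0&1\end{pmatrix},\qquad A_4=\begin{pmatrix}A_2&0\\0&-A_2\end{pmatrix}.$$

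Zero is a simple eigenvalue of $A_2$, with $L=s$ and $Z=\zeta$. It is a nondefective double eigenvalue of $A_4$, with $L=\operatorname{diag}(s,-s)$ and $Z=\zeta I$. In both cases the parameters are $s$, $\kappa$, and $\mu=\kappa s$.

**THEOREM 3.3.** *Let $s>0$ and $\kappa>1$.*

1. *For $A_2$, an exact step from $\tau=\epsilon\in(0,s/2)$ gives $\hat\tau=-\Phi(\epsilon)$.*
2. *For $A_4$, the exact iteration from $\tau_0\in(0,R]$ gives $\tau_k=(-1)^k\Phi^k(\tau_0)$. In particular, from $\tau_0=R$ it alternates between $R$ and $-R$.*

*For no $\kappa\ge1$ can either radius in Theorem 3.2 be enlarged.*

*Proof.* The matrix $A_2-\epsilon I$ differs from $K$ only in the sign of its first row. Its smallest singular value is therefore $\omega$, and it is simple. The second row gives $(s-\epsilon)Y^{\mathrm H}v=\sigma Y^{\mathrm H}w$. Thus $\nu=\epsilon/(s-\epsilon)$, and both terms of (3.1) are nonnegative. Hence $q=q_0$, and (2.4) proves the first statement.

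The singular values of $-A_2-\epsilon I$ have product $\epsilon(s+\epsilon)$, and their squares add up to $\epsilon^2+(s+\epsilon)^2+\zeta^2s^2$. Their difference is therefore $\kappa s$, so the smaller one, $\omega_-$, satisfies

$$\omega_-(\kappa s+\omega_-)=\epsilon(s+\epsilon).$$

On the other hand, $\omega\le\epsilon/\kappa<\epsilon$, and (3.3) gives

$$\omega(\kappa s+\omega)=\epsilon(s-\epsilon)+2\omega^2<\epsilon(s+\epsilon).$$

Hence $\omega<\omega_-$. Every inferior pair of $A_4-\epsilon I$ thus lies in the first block, and the step sends $\epsilon$ to $-\Phi(\epsilon)$. By symmetry it sends $-\epsilon$ to $\Phi(\epsilon)$. This proves the second statement.

Since $\mu=\kappa s$ for $A_4$, both radii are optimal when $\kappa>1$. When $\kappa=1$, take $A=\operatorname{diag}(0,s)$. From any $\tau\in(s/2,s)$, the exact step lands on the eigenvalue $s$. $\square$

The angles in (3.10) are not known during a computation. We therefore close the section with a criterion stated in terms of residuals.

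**COROLLARY 3.4.** *Let $\lambda$ be as in Theorem 3.1, and let $\epsilon_0\le s/6$. Suppose that every step uses a unit vector $\tilde v$ and $\tilde w=B\tilde v/\|B\tilde v\|$, with $\|B^{\mathrm H}\tilde w\|\le s/6$. Then $\epsilon_{k+1}\le\frac23\epsilon_k$. If in addition $\|B^{\mathrm H}\tilde w\|\le\Gamma\|B\tilde v\|$ at every step, for a fixed $\Gamma\geq1$, then*

$$\epsilon_{k+1}\le\big(2+\tfrac52\Gamma\big)\,\epsilon_k^2/s.$$

*Proof.* For $\epsilon,\rho\le s/6$, the bounds (2.5) give $\hat\epsilon\le2\epsilon(\epsilon+\rho)/s\le\frac23\epsilon$ and $\|B\tilde v\|\le\frac54\epsilon$. The first claim follows by induction. For the second, use $\rho\le\frac54\Gamma\epsilon$. $\square$

## 4. Discussion

We first compare the bounds at a simple eigenvalue, where $\mu_0\le\mu\le\kappa s\le2\|A\|$. Consider an exact step. If the denominator of (1.2) is positive, then $2\epsilon<\mu_0/\kappa\le s$, so Theorem 3.1 applies. The right side of (1.2) is then at least

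$$\frac{2\kappa\|A\|}{\mu_0}\cdot\frac{\epsilon^2}{\mu_0/\kappa-2\epsilon}\ \ge\ \frac{2\kappa\|A\|}{\mu}\cdot\frac{\epsilon^2}{s-2\epsilon}.$$

Thus (3.9) is smaller by a factor of at least $2\kappa\|A\|/\mu\ge\kappa$. For $A_2$ with $\kappa=10^6$, the older bound guarantees no progress beyond $\epsilon=5\cdot10^{-7}s$, whereas the iteration converges for all $\epsilon\le s/3$.

For small $\epsilon$, $\delta_v$, and $\delta_w$, the leading terms of (3.10) are

$$\frac{1-\kappa^{-2}}{s}\,\epsilon^2+\sqrt{\kappa^2-1}\;\epsilon(\delta_v+\delta_w)+\kappa\|A-\lambda I\|\,\delta_v\delta_w.\tag{4.1}$$

To first order the tangents $\delta_v,\delta_w$ are no larger than the errors $\eta_v,\eta_w$. The first two coefficients improve on those of (1.2) by a factor of at least $2\kappa\|A\|/\mu$, and the third by a factor of at least $\kappa$. The third term has the familiar form of the error in a quotient built from approximate eigenvectors (cf. [9]). The following example shows that none of the three coefficients can be lowered.

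**EXAMPLE 4.1.** Take $A=A_2$ with $\kappa>1$, and let $\tau=\epsilon\in(0,s/2)$. Choose $v,w$ real. By Theorem 3.3 and (3.5), $w^{\mathrm T}v=-\cos\psi$ with $\tan\psi=t$. In suitable orthonormal coordinates we can write

$$v=\binom10,\quad v_\perp=\binom01,\quad -w=\binom{\cos\psi}{\sin\psi},\quad w_\perp=\binom{-\sin\psi}{\cos\psi}.$$

Then $B=\omega\,wv^{\mathrm T}+(\kappa s-\omega)w_\perp v_\perp^{\mathrm T}$, where the sign of the second term is fixed by $\det B<0$. Let $\tilde v=v-\delta_vv_\perp$ and $\tilde w=-w+\delta_ww_\perp$, with $D>0$. We find

$$\tilde w^{\mathrm T}\tilde v=D\cos\psi,\qquad \tilde w^{\mathrm T}B\tilde v=-\omega-(\kappa s-\omega)\delta_v\delta_w.$$

Since $\|A_2\|=\kappa s$, equation (3.5) gives

$$\hat\epsilon=\frac{\Phi(\epsilon)+t\epsilon(\delta_v+\delta_w)+\big(\sqrt{1+t^2}\,\|A_2\|-\Phi(\epsilon)\big)\delta_v\delta_w}{D}.$$

This differs from the bound (3.10) only by the fourth-order term $\Phi(\epsilon)\delta_v\delta_w/D$. If one of the two vectors is exact, the bound is attained.

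Corollary 3.4 suits Golub–Kahan bidiagonalization [2], the inner method proposed in [6]. Its approximate singular triplets satisfy $B\tilde v=\beta\tilde w$ and $B^{\mathrm H}\tilde w=\beta\tilde v+g$ with $g\perp\tilde v$, so that $\rho^2=\beta^2+\|g\|^2$. Provided $\epsilon_0\le s/6$ and $\rho\le s/6$ throughout, any fixed tolerance on $\|g\|/\beta$ preserves quadratic convergence. The tolerance need not depend on $\kappa$ or on the multiplicity. We do not estimate the number of inner steps needed to meet it.

Theorem 3.1 also settles the question about orthogonal vectors raised in [6, §4]. At a nondefective multiple eigenvalue, the members of an inferior pair are never orthogonal when $0<\epsilon<s/2$. They can be chosen independently at $\tau=\lambda$, but by then the eigenvalue has been found.

Two limits should be kept in mind. First, every pair $\kappa\ge1$, $s>0$ occurs, but (2.2) shows that for matrices of a given norm a large $\kappa$ forces a small $s$. Our result is that $\kappa$ costs little beyond its effect on $s$.

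Second, the cycle in Theorem 3.3 uses a double eigenvalue. For simple eigenvalues, $\Phi$ is still the exact worst-case error of a step, and $R$ is still the largest radius within which every exact step reduces the error. Convergence that is not monotone may extend farther, and we have not determined how far. In the worst case it cannot extend past $s/2<\frac32R$. Indeed, for $A_2$ with $\kappa>1$ the singular values remain distinct at $\tau=s/2$, and $|w^{\mathrm H}v|=(1+t^2)^{-1/2}$ tends to zero as $\tau\uparrow s/2$. By continuity the step breaks down at that point.

## 5. Appendix: Defective eigenvalues

Now let $\lambda$ be any eigenvalue, and let $m$ be its index, the order of its largest Jordan block. By the Jordan form, the resolvent has a pole of order exactly $m$ at $\lambda$. Hence

$$F(z)=z^m\big(A-(\lambda+z)I\big)^{-1}=\sum_{k\ge0}F_kz^k$$

is analytic near zero, and $F_0\ne0$. In the manner of Smale's analysis of Newton's method [10], put

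$$\gamma=\sup_{k\ge1}\big(\|F_k\|/\|F_0\|\big)^{1/k}<\infty.$$

For unit vectors with $\beta=\tilde w^{\mathrm H}B\tilde v\ne0$, we measure the quality of a step by

$$G=\frac{\|B^{\mathrm H}\tilde w\|\,\|B\tilde v\|}{\sigma|\beta|}.$$

An exact step has $G=1$. The next theorem says that the SVRQ step behaves like Newton's step at a zero of multiplicity $m$. Its last two parts carry over the classical remedies for that situation, of which the first is Schröder's [7].

**THEOREM 5.1.** *Let $\tau\ne\lambda$ and $u=\gamma\epsilon<1/2$. Then $B$ is nonsingular. If $\beta\neq0$, the number $\chi=m+e\,\tilde w^{\mathrm H}\tilde v/\beta$ satisfies*

$$|\chi|\le\frac{Gu}{(1-u)(1-2u)}.\tag{5.1}$$

*If also $\chi\ne m$, the step is defined and*

$$\hat\tau-\tau=-\frac{\tau-\lambda}{m-\chi}.\tag{5.2}$$

*The following statements hold as well.*

1. *If $m\ge2$ and $\gamma\epsilon_0<1/3$, the exact iteration converges to $\lambda$. Unless it reaches $\lambda$ in finitely many steps, $(\tau_{k+1}-\lambda)/(\tau_k-\lambda)\to1-1/m$.*
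2. *If $G$ is kept below a fixed bound, the modified iteration $\tau\leftarrow\tau+m(\hat\tau-\tau)$ converges locally and quadratically.*
3. *Let $h_0,h_1$ be the corrections $\hat\tau-\tau$ of two consecutive steps of (1.1), both taken at points other than $\lambda$ and both with $|\chi|<1/(4m)$. Then $m$ is the integer nearest to $h_0/(h_0-h_1)$.*

*Proof.* The series for $F$ converges when $\gamma|z|<1$, and the identity

$$\big(A-(\lambda+z)I\big)F(z)=z^mI$$

holds throughout that disk. Thus $B$ is nonsingular and $\sigma\|F(e)\|=\epsilon^m$. Differentiate the identity at $z=e$ and multiply on the right by $e^{1-m}B$. The result is

$$e^{1-m}BF'(e)B=mB+eI.$$

Therefore $\chi=e^{1-m}\tilde w^{\mathrm H}BF'(e)B\tilde v/\beta$, and so $|\chi|\le G\|eF'(e)\|/\|F(e)\|$. The definition of $\gamma$ gives

$$\|eF'(e)\|\le\|F_0\|\frac{u}{(1-u)^2},\qquad \|F(e)\|\ge\|F_0\|\frac{1-2u}{1-u}.$$

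This proves (5.1). Equation (5.2) restates $\hat\tau-\tau=\beta/\tilde w^{\mathrm H}\tilde v$.

For part 1, as long as $\epsilon\le\epsilon_0$, the bound (5.1) confines $\chi$ to a fixed closed disk about zero of radius less than $3/2$. On that disk $\operatorname{Re}(m-\chi)>1/2$. By compactness, the factor

$$\frac{\hat\tau-\lambda}{\tau-\lambda}=\frac{m-1-\chi}{m-\chi}$$

is bounded there in modulus by a constant less than one. Hence $\epsilon_k\to0$. Then $\chi\to0$, which gives the limiting ratio.

For part 2, the error after the modified step is $-e\chi/(m-\chi)$. This is $O(\epsilon^2)$ by (5.1).

For part 3, let $\chi_0,\chi_1$ belong to the two steps. From (5.2) we get $h_1/h_0=(m-1-\chi_0)/(m-\chi_1)$. Hence

$$\left|\frac{h_0}{h_0-h_1}-m\right|=\frac{|(m-1)\chi_1-m\chi_0|}{|1+\chi_0-\chi_1|}<\frac{(2m-1)/(4m)}{1-1/(2m)}=\frac12.\qquad\square$$

We do not claim that the radius $1/(3\gamma)$ in part 1 is optimal.
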